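\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\SW}{\widehat{\mathrm{SW}}_r}
\newcommand{\cube}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dimp}{\dim_{\mathrm P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ker}{Ker}

\title{Reconstructing measures from random projections:\\ critical dimension and sharp noise amplification.\\ Consequences for Sliced Wasserstein losses.}
\author{Claude}
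\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P_1,\dots,P_r$ be independent uniformly distributed orthogonal projections of $\R^d$, of ranks $d>d_1\geq\dots\geq d_r$. Tanguy, Flamary and Delon proved that if $\sum_i d_i>d$, then a fixed finitely supported probability measure is almost surely determined by its images under the $P_i$. We show that the range and the stability of this reconstruction are both governed by the number
\[
\kappa=\max_{2\leq m\leq r}\frac{d_1+\dots+d_m-d}{m-1}.
\]
Every probability measure of packing dimension less than $\kappa$ is almost surely determined among all probability measures, and some measure of packing dimension $\kappa$ is almost surely not determined. For a measure with $n$ atoms, an error $\eps$ on the projections displaces all but a small fraction of the mass by $O(n^{1/\kappa}\eps)$, and regular grids attain this bound up to a constant. For the empirical Sliced Wasserstein distance with $r>d$ directions, the critical dimension is $(r-d)/(r-1)$, and the loss certifies closeness to an $n$-point target at the level $n^{-(r-1)/(r-d)}$, which is optimal.
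\end{abstract}

\section{Introduction}

How large can a probability measure $\mu$ on $\R^d$ be if it is to be recovered from its images under finitely many random linear maps $P_1,\dots,P_r$, and how accurately must these images be known? In the absence of noise, the measures compatible with the data form the set
\begin{equation}\tag{RP}\label{RP}
\mathcal S=\{\gamma\in\mathcal P(\R^d)\ :\ P_i\#\gamma=P_i\#\mu\ \text{ for } i=1,\dots,r\},
\end{equation}
where $\mathcal P(\R^d)$ is the set of Borel probability measures and $\#$ denotes push-forward. We say that $\mu$ is \emph{determined} when $\mathcal S=\{\mu\}$. Nothing is assumed about the competitor $\gamma$. We write $d_i<d$ for the rank of $P_i$, order the maps so that $d_1\geq\dots\geq d_r\geq1$, and put $D=\sum_i d_i$.

The question arises in tomography, in learning a distribution from incomplete measurements \cite{TCD}, and in the use of the Sliced Wasserstein distance \cite{Rabin} with a finite set of directions.

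By the Cram\'er--Wold theorem \cite{CW}, the projections on all lines determine any measure. For measures with $n$ atoms, finitely many projections suffice \cite{Renyi,Heppes}. If a single family has to work for all such measures, its size must grow with $n$; see \cite{MPS,Dym,LS} for upper and lower bounds. Tanguy, Flamary and Delon \cite[Theorem 2]{TFD} fixed the measure first and then drew the rows of the $P_i$ from a law that charges no hyperplane. They proved that a finitely supported $\mu$ is almost surely determined when $D>d$, for every $n$. This is the theorem that we sharpen. It gives no error estimate and does not apply to diffuse measures.

The closest result for diffuse measures is due to Tachella, Chen and Davies \cite{TCD}. For generic maps of a common rank $h$, they recover a bounded set of box dimension $t$ from its images when $t<(D-d)/r$, and they deduce the law carried by this set when in addition $t<h/2$. Their necessary condition is $D\geq d$, which leaves a gap. For a single linear subspace, work on matrix completion \cite{PBN} leads to the count $t\leq (D-d)/(r-1)$, as recalled in \cite{TCD}. Concerning stability, Holler, Schl\"uter and Wirth \cite{HSW} prove error estimates for particle configurations, with constants that depend on the configuration. Dym et al.\ \cite{Dym} compare two uniform $n$-point measures. Up to logarithms, they obtain a distortion of order $n^2$ with about $n^2d$ directions, and they prove a lower bound of order $\sqrt n$.

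We answer both of the opening questions in terms of
\begin{equation}\label{kappa}
\kappa=\max_{2\leq m\leq r}\frac{d_1+\dots+d_m-d}{m-1}.
\end{equation}
This number is positive exactly when $D>d$, and it equals $(D-d)/(r-1)$ for equal ranks. First, for $0\leq t\leq d$, every measure of packing dimension at most $t$ is almost surely determined \emph{if and only if} $t<\kappa$, that is, if and only if
\[
\sum_{i=1}^r\max(d_i-t,0)>d-t
\]
(Theorems \ref{thm:unique} and \ref{thm:critical}). At $t=0$ this is the condition of \cite{TFD}. Second, for measures with $n$ atoms, the worst-case amplification of noise is of order exactly $n^{1/\kappa}$ (Theorems \ref{thm:stable} and \ref{thm:grid}). The first result covers the absolutely continuous laws for the rows that are singled out in \cite{TFD}, and the second is stated for uniformly distributed projections. We do not treat the singular laws that \cite{TFD} also allows.

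\section{Exact and Approximate Solutions of the Reconstruction Problem}

We first bound the probability that the data fail to locate a given point, which yields uniqueness and stability. We then construct pairs of distant measures with exactly the same projections, which shows that both results are optimal. The following setting is used throughout.

\begin{assumption}[$\mathcal U$]
We have $D>d$, and $P_1,\dots,P_r$ are the orthogonal projections onto independent, uniformly distributed subspaces of $\R^d$ of dimensions $d>d_1\geq\dots\geq d_r\geq1$.
\end{assumption}

Put $K_i=\Ker P_i$ and $Q_i=I-P_i$. The set $\mathcal S$ depends only on the $K_i$. Hence the almost-sure statements of Theorems \ref{thm:unique} and \ref{thm:critical} remain true whenever the joint law of the kernels is absolutely continuous with respect to the uniform one. This is the case for matrices with independent rows that have densities on $\R^d$ or on the unit sphere.

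The letters $C,c$ denote positive constants that depend only on $d,r,d_1,\dots,d_r$, and further dependence is shown by a subscript. We use $\P$ and $\E$ for the randomness of the projections, and $\Pr$ for couplings of measures. The Wasserstein distances are denoted by $\W_p$, and $\cube=[0,1]^d$. The \emph{packing dimension} $\dimp\mu$ is the infimum of those $t$ for which $\mu$ is carried by a countable union of compact sets of upper box dimension at most $t$.

We need two standard facts. If $P$ is the orthogonal projection onto a uniformly distributed subspace of dimension $h$, with $1\leq h<d$, then \cite[Lemma 3.11]{Mattila}
\begin{equation}\label{smallball}
\P(|Py|\leq\delta)\leq C(\delta/|y|)^h\qquad(y\neq0,\ \delta>0).
\end{equation}
The second is the gluing lemma, a consequence of disintegration \cite[Chapter 1]{Villani}. Given $\gamma,\mu_1,\dots,\mu_r\in\mathcal P(\R^d)$ and, for each $i$, a coupling of $P_i\#\gamma$ and $P_i\#\mu_i$, there are random vectors $X\sim\gamma$ and $Y_i\sim\mu_i$ on one probability space such that each pair $(P_iX,P_iY_i)$ has the prescribed law.

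\subsection{Estimating the probability of an ambiguous point}

Let $E\subset\R^d$ be compact, $\delta\geq0$ and $\rho>0$. We denote by $\mathcal A(E,\delta,\rho)$ the random set of \emph{ambiguous points}, namely those $z\in\R^d$ for which some $x\in\R^d$ satisfies
\[
|x-z|\geq\rho,\qquad |P_1(x-z)|\leq\delta,\qquad \dist(P_ix,P_iE)\leq\delta\quad(2\leq i\leq r).
\]
The set of $(P_1,\dots,P_r,z)$ with this property is $\sigma$-compact, being the projection of a closed set. It is therefore Borel.

Comparison with \eqref{smallball} suggests a reading of the next lemma: the $r$ unmatched projections locate a point as well as a single projection of rank $\kappa$ would.

\begin{lemma}[Ambiguity estimate]\label{lem:ambiguous}
If $Z\subset\R^d$ has $n$ points, then for all $z\in\R^d$ and $\delta,\rho>0$,
\[
\P\big(z\in\mathcal A(Z,\delta,\rho)\big)\leq C\,n\,(\delta/\rho)^\kappa .
\]
\end{lemma}

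\begin{proof}
Let $m$ be the smallest index attaining the maximum in \eqref{kappa}, and let $k=d-d_1$. We have $d_1+\dots+d_{m-1}-d<(m-2)\kappa$, by minimality if $m>2$ and because $d_1<d$ if $m=2$. Together with $d_1+\dots+d_m-d=(m-1)\kappa$, this gives
\begin{equation}\label{kappafacts}
0<\kappa<d_m\leq d_1\leq d-1,\qquad \sum_{i=2}^m(d_i-\kappa)=k .
\end{equation}
Thus the exponents $p_i=k/(d_i-\kappa)$, $2\leq i\leq m$, belong to $[1,\infty)$ and satisfy $\sum_i1/p_i=1$.

We may assume that $z=0$, and that $\delta\leq\rho/4$ since the bound is otherwise trivial. Equip $\Omega=\{y\in K_1:|y|\geq\rho/2\}$ with $k$-dimensional Lebesgue measure. Suppose that $x$ witnesses the ambiguity of $0$. Every $y\in K_1$ with $|y-Q_1x|\leq\delta$ satisfies $|y-x|\leq2\delta$. Consequently the set
\[
\{y\in\Omega:\ \dist(P_iy,P_iZ)\leq3\delta\ \text{ for } 2\leq i\leq m\}
\]
has measure at least $c\delta^k$. Let $\pi$ be the conditional probability of ambiguity given $P_1$. By Markov's inequality, independence and \eqref{smallball}, followed by the inequalities of H\"older and Minkowski,
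\[
\pi\leq C\delta^{-k}\int_\Omega\prod_{i=2}^m\sum_{w\in Z}\Big(\frac{\delta}{|y-w|}\Big)^{d_i}\dd y
\leq C\delta^{(m-1)\kappa}\prod_{i=2}^m\sum_{w\in Z}\big\|\,|\cdot-w|^{-d_i}\big\|_{L^{p_i}(\Omega)} .
\]
Put $s(w)=\dist(w,\Omega)$. For $y\in\Omega$ we have $|y-w|\geq\max(s(w),|y-Q_1w|)$. Since $d_ip_i-k=\kappa p_i>0$,
\[
\int_\Omega|y-w|^{-d_ip_i}\dd y\leq\int_{\R^k}\max(s(w),|y|)^{-d_ip_i}\dd y\leq C s(w)^{-\kappa p_i}.
\]
As $\pi\leq1$, it follows that
\[
\pi\leq\pi^{1/(m-1)}\leq C\delta^\kappa\sum_{w\in Z}s(w)^{-\kappa}.
\]
If $|w|\leq\rho/4$, then $s(w)\geq\rho/4$. If $|w|>\rho/4$, we use $s(w)\geq|P_1w|$ and the bound $\E|P_1w|^{-\kappa}\leq C|w|^{-\kappa}$, which follows from \eqref{smallball} because $\kappa<d_1$. In both cases $\E[s(w)^{-\kappa}]\leq C\rho^{-\kappa}$. Taking the expectation of $\pi$ proves the lemma.
\end{proof}

\subsection{Conditions for uniqueness and stability}

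The proofs in \cite{TFD,TCD} show that $\bigcap_i(E+K_i)$ is reduced to the support $E$ of $\mu$. It is enough to know that $\mu$-almost no point is ambiguous, and this is why the denominator in \eqref{kappa} is $m-1$ and not $m$. The idea of fixing one point and applying Fubini's theorem comes from almost-sure embedding theorems, such as that of Bara\'nski, Gutman and \'Spiewak \cite{BGS}.

\begin{theorem}[Uniqueness below the critical dimension]\label{thm:unique}
Let $\mu\in\mathcal P(\R^d)$ satisfy $\dimp\mu<\kappa$. Under $(\mathcal U)$, almost surely $\mathcal S=\{\mu\}$.
\end{theorem}

\begin{proof}
Choose $t<\kappa$ and compact sets $E_1\subset E_2\subset\cdots$ of upper box dimension less than $t$ whose union carries $\mu$. For small $\delta$, the set $E_j$ has a $\delta$-net $Z$ with at most $\delta^{-t}$ points, and $\mathcal A(E_j,0,\rho)\subset\mathcal A(Z,\delta,\rho)$. Letting $\delta\to0$ in Lemma \ref{lem:ambiguous} gives $\P(z\in\mathcal A(E_j,0,\rho))=0$ for every $z$. By Fubini's theorem, the set $\mathcal N=\bigcup_{j,l\geq1}\mathcal A(E_j,0,1/l)$ is almost surely $\mu$-null.

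Fix projections for which this holds, and let $\gamma\in\mathcal S$. Gluing gives $X\sim\gamma$ and $Y_1,\dots,Y_r\sim\mu$ with $P_iX=P_iY_i$ for all $i$. With $\Pr$-probability one, all the $Y_i$ belong to a common $E_j$ and $Y_1\notin\mathcal N$. This forces $X=Y_1$, so $\gamma=\mu$.
\end{proof}

For noisy data, we measure the distance travelled by all but a fraction $\eta$ of the mass:
\[
\T_\eta(\gamma,\mu)=\inf\{\rho>0:\ \Pr(|X-Y|>\rho)\leq\eta\ \text{ for some coupling } X\sim\gamma,\ Y\sim\mu\}.
\]
For measures on $\cube$, this quantity controls the Wasserstein distances:
\begin{equation}\label{trim}
\W_p(\gamma,\mu)^p\leq \T_\eta(\gamma,\mu)^p+\eta\, d^{p/2}.
\end{equation}

\begin{theorem}[Stability]\label{thm:stable}
Let $\eta\in(0,1)$ and $\eps>0$. Suppose that $\mu\in\mathcal P(\R^d)$ has at most $n$ atoms and no other mass, or more generally that it is carried by $n$ closed balls of radius $\eps$. Under $(\mathcal U)$, with probability at least $1-\eta$, every $\gamma\in\mathcal P(\R^d)$ satisfies
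\[
\max_i\W_1(P_i\#\gamma,P_i\#\mu)\leq\eps\quad\Longrightarrow\quad \T_\eta(\gamma,\mu)\leq C_\eta\, n^{1/\kappa}\eps .
\]
\end{theorem}

\begin{proof}
Let $Z$ be the set of centres of the balls. Put $\delta=3r\eps/\eta$ and $\rho=\delta(2Cn/\eta^2)^{1/\kappa}$, where $C$ is the constant of Lemma \ref{lem:ambiguous}. Then $\E[\mu(\mathcal A(Z,\delta,\rho))]\leq\eta^2/2$. Hence $\mu(\mathcal A(Z,\delta,\rho))\leq\eta/2$ with probability at least $1-\eta$.

On this event, let $\gamma$ satisfy the hypothesis. Gluing optimal couplings gives $X\sim\gamma$ and $Y_i\sim\mu$ such that each $|P_i(X-Y_i)|$ has mean at most $\eps$. Outside an event of $\Pr$-probability at most $\eta/2$, all these quantities are at most $2r\eps/\eta\leq\delta-\eps$. In that case $|X-Y_1|>\rho$ implies $Y_1\in\mathcal A(Z,\delta,\rho)$. Therefore $\Pr(|X-Y_1|>\rho)\leq\eta$.
\end{proof}

The constant depends neither on the weights of the atoms nor on the distances between them. If the support of $\mu$ is compact and has upper box dimension less than $t<\kappa$, the theorem gives the H\"older bound $C_\eta\,\eps^{1-t/\kappa}$ for small $\eps$.

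\subsection{Building a second solution of RP}

To prove optimality we need concentrated measures that are not determined. A dimension count does not produce them, because the competitor must be nonnegative and must match every projection exactly. We obtain both properties for densities whose spectrum is sparse in the following sense.

Write $e(s)=\exp(2\pi\mathrm{i}s)$ and $\widehat\nu(\xi)=\int e(\xi\cdot x)\dd\nu(x)$. Let $\Lambda\subset\Z^d$ be a finite set with $0\in\Lambda=-\Lambda$. For given projections, we call $\Lambda$ \emph{$A$-nonresonant} if
\[
\max_j|Q_j\xi_j|\geq A
\]
for every nonzero tuple $(\xi_1,\dots,\xi_r)$ that has sum zero and has at least $r-1$ entries in $\Lambda-\Lambda$. If $g$ is a nonnegative $\Z^d$-periodic trigonometric polynomial of mean one, we denote by $\mu_g$ the probability measure with density $g$ on $\cube$.

\begin{proposition}[A distant measure with the same projections]\label{prop:second}
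There are $A_0,c_0>0$, depending only on $d,r,d_1,\dots,d_r$, with the following property. Let $P_1,\dots,P_r$ be any orthogonal projections of these ranks, and let $\Lambda$ be $A_0$-nonresonant. If $g(x)=\sum_{\xi\in\Lambda}g_\xi\, e(\xi\cdot x)$ is nonnegative and has mean one, then some $\gamma\in\mathcal P(\cube)$ satisfies
\[
P_i\#\gamma=P_i\#\mu_g\quad(1\leq i\leq r),\qquad \W_1(\gamma,\mu_g)\geq c_0 .
\]
\end{proposition}

The proof takes place on the vector space
\[
\mathcal I=\{(w_0,\dots,w_r)\in(\R^d)^{r+1}:\ P_jw_j=P_jw_0\ \text{ for } 1\leq j\leq r\}.
\]
For a measure on $\mathcal I$, the marginals of indices $0$ and $j$ have the same image under $P_j$. We therefore look for a measure whose marginals $1,\dots,r$ coincide and are dominated by a multiple of $\mu_g$, and whose marginal $0$ is different. Convolution preserves positivity and zeros of the Fourier transform, which lets us impose the requirements one after the other. Step 1 uses the classical almost orthogonality of exponentials with separated frequencies, which goes back to Ingham \cite{Ingham}. The measures $\alpha,\beta$ in Step 2 are the usual smooth example of non-uniqueness in tomography.

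\begin{proof}
\textit{Step 1: measures with prescribed Fourier zeros.}
Let $\eps_0=1/(8r(r+1)^2)$. Fix a smooth probability density $\varphi$ supported in the ball of radius $\eps_0$ about the origin of $\R^{rd-D}$, and identify this space isometrically with $K_1\times\dots\times K_r$. Since $\widehat\varphi$ decays rapidly, we can choose $A_0$ such that
\begin{equation}\label{diag}
\sum_{\omega'\in\Sigma\setminus\{\omega\}}|\widehat\varphi(\omega-\omega')|\leq\frac12\qquad(\omega\in\Sigma)
\end{equation}
for every set $\Sigma$ whose points are at mutual distance at least $A_0$.

Fix $i\in\{1,\dots,r\}$ and take
\[
\Sigma=\Big\{(Q_1\xi_1,\dots,Q_r\xi_r):\ \sum_j\xi_j=0,\ \ \xi_j\in\Lambda\text{ for }j\neq i\Big\}.
\]
This set is finite and symmetric, and it contains $0$. By nonresonance, distinct tuples give points at distance at least $A_0$. By \eqref{diag}, the matrix $(\widehat\varphi(\omega-\omega'))_{\omega,\omega'\in\Sigma}$ differs from the identity by an operator of norm at most $1/2$ on $\ell^1(\Sigma)$. The Neumann series thus gives a vector $b$ with
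\[
\sum_{\omega'\in\Sigma}\widehat\varphi(\omega-\omega')\,b_{\omega'}=\mathbf 1_{\{0\}}(\omega)\quad(\omega\in\Sigma),\qquad\|b-\mathbf 1_{\{0\}}\|_{\ell^1}\leq1 .
\]
Put $\varphi_i(y)=\varphi(y)\operatorname{Re}\sum_{\omega}b_\omega e(-\omega\cdot y)$. The bound on $b$ shows that $\varphi_i\geq0$. The equations for $b$ and the symmetry of $\Sigma$ show that $\widehat\varphi_i=\mathbf 1_{\{0\}}$ on $\Sigma$. In particular $\varphi_i$ is a probability density.

Let $H_i$ be the image of $\varphi_i\dd y$ under the map
\[
K_1\times\dots\times K_r\to\mathcal I,\qquad y\mapsto(-y_i,\ y_1-y_i,\ \dots,\ y_r-y_i).
\]
Then $\widehat H_i(0,\xi_1,\dots,\xi_r)=\widehat\varphi_i(Q_1\xi'_1,\dots,Q_r\xi'_r)$, where $\xi'_j=\xi_j$ for $j\neq i$ and $\xi'_i=-\sum_{j\neq i}\xi_j$. Hence
\begin{equation}\label{zeros}
\widehat H_i(0,\xi_1,\dots,\xi_r)=0\quad\text{ for all }\xi_i\in\R^d\text{ and all }(\xi_j)_{j\neq i}\in\Lambda^{r-1}\setminus\{0\}.
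\end{equation}

\medskip\noindent\textit{Step 2: making the marginals equal.}
Let $H$ be the $(r+1)$-th convolution power of $H_1*\dots*H_r$. It is a probability measure on $\mathcal I$. Denote its marginals by $f_0,\dots,f_r$, and put $f=f_0*\dots*f_r$. The measure $f$ is supported in the ball of radius $2r(r+1)^2\eps_0=1/4$ about the origin. Let $f'_j$ be the convolution of all the $f_l$ with $0\leq l\leq r$ and $l\neq j$. Since $P_j\#f_j=P_j\#f_0$, we also have $P_j\#f'_j=P_j\#f'_0$ for $1\leq j\leq r$.

Let $\alpha$ be the uniform probability measure on $[1/4,3/4]^d$, and fix a smooth probability density $\psi$ supported in this cube. Choose unit vectors $v_j\in K_j$ and put
\[
\beta=\alpha+a_0\,(\partial_{v_1}\cdots\partial_{v_r}\psi)\dd x .
\]
For a small $a_0>0$ depending only on $d$ and $r$, this is a probability measure. A derivative along $v_j$ integrates to zero on each fibre of $P_j$, so $P_j\#\beta=P_j\#\alpha$. Thus $P_j\#(f'_j*\alpha)=P_j\#(f'_0*\beta)$ for $1\leq j\leq r$. By gluing, there is a probability measure $H'$ on $\mathcal I$ with marginals $f'_0*\beta,\ f'_1*\alpha,\dots,f'_r*\alpha$.

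The probability measure $\Theta=H*H'$ is carried by $\mathcal I$. Its marginal $0$ is $f*\beta$, and all its other marginals equal $f*\alpha$. These measures are supported in $\cube$, and $f*\alpha$ has a density $u$ with $0\leq u\leq2^d$. Moreover, $\widehat\Theta$ is the product of $\prod_i\widehat H_i^{\,r+1}$ and the smooth function $\widehat{H'}$.

\medskip\noindent\textit{Step 3: inserting the density $g$.}
Consider the nonnegative measure $\Pi=\big(\prod_{j=1}^rg(w_j)\big)\Theta$ on $\mathcal I$. For $1\leq i\leq r$, the marginal $i$ of $\big(\prod_{j\neq 0,i}g(w_j)\big)\Theta$ has Fourier transform
\[
\xi_i\longmapsto\sum_{(\xi_j)_{j\neq i}\in\Lambda^{r-1}}\Big(\prod_{j\neq i}g_{\xi_j}\Big)\,\widehat\Theta(0,\xi_1,\dots,\xi_r).
\]
By \eqref{zeros}, only the zero tuple contributes, so this marginal is $u\dd x$. The marginal $i$ of $\Pi$ is therefore $u\,\mu_g$, for every $i\geq1$. Let $\nu$ be the marginal $0$ of $\Pi$, and set
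\[
\gamma=\mu_g+2^{-d}(\nu-u\,\mu_g).
\]
This measure is supported in $\cube$, and it is nonnegative because $u\leq2^d$. Since $P_i\#\nu=P_i\#(u\,\mu_g)$, it has the same projections as $\mu_g$. In particular it has mass one.

\medskip\noindent\textit{Step 4: a moment that separates $\gamma$ from $\mu_g$.}
Let $\xi\in\Lambda^r\setminus\{0\}$. As $r\geq2$, there is an $i$ with $(\xi_j)_{j\neq i}\neq0$, and then $\widehat H_i(0,\xi)=0$. All derivatives of $\widehat\Theta$ of order at most $r$ therefore vanish at $(0,\xi)$. Expanding $\prod_jg(w_j)$, we find that every polynomial of degree at most $r$ has the same integral against $\Pi$ and $\Theta$.

By \eqref{smallball} with $h=1$ and a union bound, there is a unit vector $\theta$ with $|\theta\cdot v_j|\geq c$ for all $j$. For $p(x)=(\theta\cdot x)^r$, integration by parts gives
\[
2^d\int p\dd(\gamma-\mu_g)=\int\big(p(w_0)-p(w_1)\big)\dd\Theta=\int p\dd\big(f*(\beta-\alpha)\big)=(-1)^ra_0\,r!\prod_{j=1}^r\theta\cdot v_j .
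\]
The Lipschitz constant of $p$ on $\cube$ is at most $rd^{(r-1)/2}$. Hence $\W_1(\gamma,\mu_g)\geq c_0$ for a constant $c_0$ of the required kind.
\end{proof}

It remains to see when a piece of a lattice is nonresonant. For an integer $L\geq1$ and $R,A>0$, let $\mathcal R(L,R,A)$ be the event that some nonzero $(\zeta_1,\dots,\zeta_r)\in(L\Z^d)^r$ satisfies
\[
\sum_j\zeta_j=0,\qquad\max_j|\zeta_j|\leq R,\qquad\max_j|Q_j\zeta_j|\leq A .
\]

\begin{lemma}[Resonance estimate]\label{lem:resonance}
Under $(\mathcal U)$, we have $\P(\mathcal R(L,R,A))\leq C_A\,(L^{-1}+R^\kappa L^{-d})$.
\end{lemma}

\begin{proof}
We may assume $R^\kappa\leq L^d$. By independence and \eqref{smallball}, a given tuple satisfies the last condition with probability at most $C_A\prod_j(1+|\zeta_j|)^{d_j-d}$. We sum this bound over the nonzero tuples that satisfy the first two conditions.

Group these tuples by an index $i$ at which $|\zeta_i|$ is largest, and by the number $T\in\{2L,4L,8L,\dots\}$ for which $T/2\leq|\zeta_i|<T$. Then $T\leq2R$. The entry $\zeta_i$ is determined by the others, and
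\[
\sum_{\zeta\in L\Z^d,\ |\zeta|\leq T}(1+|\zeta|)^{d_j-d}\leq1+L^{d_j-d}\sum_{q\in\Z^d,\ 0<|q|\leq T/L}|q|^{d_j-d}\leq C(1+T^{d_j}L^{-d}).
\]
The contribution of the group is thus at most $C_A$ times
\[
T^{d_i-d}\prod_{j\neq i}(1+T^{d_j}L^{-d})=\sum_{J\subset\{1,\dots,r\},\ i\in J}T^{\,\sum_{j\in J}d_j-d}\,L^{-d(|J|-1)} .
\]
The term $J=\{i\}$ is at most $1/T$. If $|J|\geq2$, then $\sum_{j\in J}d_j-d\leq(|J|-1)\kappa$ by \eqref{kappa} and the ordering of the ranks. The corresponding term is at most $(T^\kappa L^{-d})^{|J|-1}\leq CT^\kappa L^{-d}$. Summing the two geometric series in $T$ gives the result.
\end{proof}

\subsection{Optimality of the factor \texorpdfstring{$n^{1/\kappa}$}{n to the power 1/kappa}}

We apply Proposition \ref{prop:second} to densities concentrated near the grid $G=(\Z+\frac12)^d$, built from the Jackson kernel. For an integer $N\geq1$, let
\[
F_N(s)=\Big(\frac{\sin\pi Ns}{\sin\pi s}\Big)^2=\sum_{|q|<N}(N-|q|)\,e(qs),\qquad J_N=F_N^2\Big/\int_0^1F_N^2 .
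\]
We have $\int_0^1F_N=N$, $\int_0^1F_N^2=(2N^3+N)/3$ and $\sin^2(\pi s)F_N(s)\leq1$. It follows that $\int_0^1\sin^2(\pi s)J_N(s)\dd s\leq3/(2N^2)$. Define
\[
\Phi_N(x)=N^{-2}+(1-N^{-2})\prod_{l=1}^dJ_N\big(x_l-\tfrac12\big),\qquad\tau(x)=\sum_{l=1}^d\cos^2(\pi x_l).
\]
The function $\Phi_N$ is strictly positive and has mean one. Both $\Phi_N$ and $\tau\Phi_N$ have their spectrum in $\Lambda_N=\{q\in\Z^d:|q|_\infty\leq2N-1\}$, and
\begin{equation}\label{kernel}
\tau(x)\geq4\dist(x,G)^2,\qquad\int_\cube\tau\,\Phi_N\leq\frac{2d}{N^2}.
\end{equation}
In what follows we set $B=2r\sqrt d$.

\begin{theorem}[Regular grids are extremal]\label{thm:grid}
Let $\eta\in(0,1)$ and $n=L^d$, and let $\mu$ be the uniform measure on the $n$ points of $(L^{-1}G)\cap\cube$. Under $(\mathcal U)$, if the integer $L$ is large enough in terms of $\eta$ and the dimensions, then with probability at least $1-\eta$ some $\gamma\in\mathcal P(\cube)$ satisfies
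\[
\max_i\W_2(P_i\#\gamma,P_i\#\mu)\leq C_\eta\,n^{-1/\kappa},\qquad \W_1(\gamma,\mu)\geq c_0/2 .
\]
\end{theorem}

\begin{proof}
Let $a>0$ and $N=\lceil a\,n^{1/\kappa}/L\rceil$. Since $\kappa<d$, we have $a\,n^{1/\kappa}\leq NL\leq2a\,n^{1/\kappa}$ for large $L$. Put $g(x)=\Phi_N(Lx)$. Each of the $n$ cells of side $1/L$ of $\cube$ has $\mu_g$-mass $1/n$. Sending every cell to its centre and using \eqref{kernel}, we obtain
\[
\W_2(\mu_g,\mu)\leq\frac{\sqrt d}{NL}\leq\frac{\sqrt d}{a}\,n^{-1/\kappa}.
\]
The spectrum of $g$ lies in $L\Lambda_N$. This set is $A_0$-nonresonant outside the event $\mathcal R(L,2BNL,A_0)$, whose probability is at most $C(L^{-1}+a^\kappa)$ by Lemma \ref{lem:resonance}. We choose $a$ small and then $L$ large, so that this probability is at most $\eta$ and $\W_2(\mu_g,\mu)\leq c_0/2$. The measure $\gamma$ of Proposition \ref{prop:second} then has the required properties, by the triangle inequality and because projections do not increase $\W_2$.
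\end{proof}

For $\eta\leq c_0/(4\sqrt d)$, inequality \eqref{trim} shows that this $\gamma$ satisfies $\T_\eta(\gamma,\mu)\geq c_0/4$. Given any $\eps>0$, dilate both measures by the factor $\eps n^{1/\kappa}/C_\eta$. Their projections are then within $\eps$ of each other, while $\T_\eta(\gamma,\mu)\geq c_\eta n^{1/\kappa}\eps$. Theorem \ref{thm:stable} is therefore optimal, up to its constant, at every noise level.

\subsection{The critical case \texorpdfstring{$\dimp\mu=\kappa$}{of packing dimension kappa}}

Repeating the grid construction at infinitely many scales turns instability into non-uniqueness. The resulting measure is a variant of the classical Riesz products \cite[Chapter V]{Zygmund}. It is fixed before the projections are drawn.

\begin{theorem}[Non-uniqueness at the critical dimension]\label{thm:critical}
There is a measure $\mu\in\mathcal P(\cube)$, depending only on $d$ and $\kappa$, such that $\dimp\mu=\kappa$ and, under $(\mathcal U)$, the set $\mathcal S$ is almost surely infinite.
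\end{theorem}

\begin{proof}
\textit{Step 1: the measure.}
For $k\geq1$ put
\[
N_k=2^k,\qquad L_k=k^2\big\lceil2^{k\kappa/(d-\kappa)}\big\rceil,\qquad M_1=1,\qquad M_{k+1}=2N_kL_kM_k,
\]
and let $g_k(x)=\Phi_{N_k}(M_kL_kx)$. These scales satisfy
\begin{equation}\label{lacunary}
\sum_{j<k}M_jL_j(2N_j-1)\leq\sum_{j<k}(M_{j+1}-M_j)<M_k .
\end{equation}
Hence a finite sum $\sum_kM_kL_kq_k$ with $q_k\in\Lambda_{N_k}$ vanishes only if all the $q_k$ do. For finitely many trigonometric polynomials $\Psi_k$ with spectra in $\Lambda_{N_k}$, this gives
\begin{equation}\label{mult}
\int_\cube\prod_k\Psi_k(M_kL_kx)\dd x=\prod_k\int_\cube\Psi_k .
\end{equation}
In particular, every product of distinct $g_k$ has mean one. Let $\mu$ be the weak limit of $\mu_{g_1\cdots g_l}$ along a subsequence of indices $l$, which we fix from now on.

\medskip\noindent\textit{Step 2: $\dimp\mu\leq\kappa$.}
By \eqref{mult} and \eqref{kernel}, we have $\int\tau(M_kL_kx)\dd\mu(x)\leq2d/N_k^2$. Put $G_k=(M_kL_k)^{-1}G$ and $\delta_k=2k/M_{k+1}$. Markov's inequality and \eqref{kernel} give
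\[
\mu\{x:\dist(x,G_k)>\delta_k\}\leq\frac{d}{2k^2}.
\]
By the Borel--Cantelli lemma, $\mu$ is carried by the union of the compact sets
\[
E_j=\{x\in\cube:\ \dist(x,G_k)\leq\delta_k\ \text{ for all }k\geq j\}.
\]
Fix $j$ with $E_j$ nonempty. For $k\geq j$, let $n_k$ be the number of points of $G_k$ within distance $\delta_k$ of $E_j$, so that $E_j$ is covered by $n_k$ balls of radius $\delta_k$. If $k>j$, each of these points lies within $\delta_k+\delta_{k-1}\leq4k/M_k$ of a point counted by $n_{k-1}$. Thus $n_k\leq(9kL_k)^dn_{k-1}$, and
\[
\log_2n_k\leq\frac{d\kappa}{d-\kappa}\cdot\frac{k^2}2+O(k\log k),\qquad\log_2\frac1{\delta_{k-1}}=\frac{d}{d-\kappa}\cdot\frac{k^2}2+O(k\log k).
\]
Using the $k$-th cover for all radii between $\delta_k$ and $\delta_{k-1}$, we see that $E_j$ has upper box dimension at most $\kappa$.

\medskip\noindent\textit{Step 3: the tail of the product is nonresonant.}
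By \eqref{kappafacts} we have $d-\kappa>1$, so that $(N_kL_k)^\kappa L_k^{-d}\leq k^{-2}$. Lemma \ref{lem:resonance} shows that the event $\mathcal R_k=\mathcal R(L_k,2BN_kL_k,A_0+B)$ has probability at most $Ck^{-2}$. Almost surely, there is then a $k_0$ such that no $\mathcal R_k$ with $k\geq k_0$ occurs. Fix such projections.

For $l\geq k_0$, the spectrum of $g_{k_0}\cdots g_l$ lies in the sumset $\Lambda=\sum_{k=k_0}^lM_kL_k\Lambda_{N_k}$. We check that $\Lambda$ is $A_0$-nonresonant. Let $(\xi_1,\dots,\xi_r)$ be nonzero with sum zero, and suppose that $\xi_j\in\Lambda-\Lambda$ for $j\neq i$. For these $j$, write
\[
\xi_j=\sum_{k=k_0}^lM_k\zeta_{j,k},\qquad\zeta_{j,k}\in L_k(\Lambda_{N_k}-\Lambda_{N_k}),
\]
and set $\zeta_{i,k}=-\sum_{j\neq i}\zeta_{j,k}$. Then $\xi_i=\sum_kM_k\zeta_{i,k}$ as well, and $|\zeta_{j,k}|\leq BL_k(2N_k-1)$ for all $j$ and $k$. Let $k$ be the largest index with $(\zeta_{j,k})_j\neq0$. Since $\mathcal R_k$ does not occur, some $j$ satisfies $|Q_j\zeta_{j,k}|>A_0+B$. By \eqref{lacunary}, $|\xi_j-M_k\zeta_{j,k}|\leq BM_k$. Hence $|Q_j\xi_j|\geq A_0M_k\geq A_0$, as required.

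\medskip\noindent\textit{Step 4: passing to the limit.}
The function $g=g_1\cdots g_{k_0-1}$ is continuous and positive on $\cube$. Along the subsequence of Step 1, the measures $\mu_{g_{k_0}\cdots g_l}$ therefore converge weakly to the probability measure $\mu'=g^{-1}\mu$. Proposition \ref{prop:second} provides $\gamma_l\in\mathcal P(\cube)$ with the same projections as $\mu_{g_{k_0}\cdots g_l}$ and at $\W_1$-distance at least $c_0$ from it. A further subsequence of the $\gamma_l$ converges weakly to some $\gamma'$. Since $\W_1$ metrizes weak convergence on $\cube$, we have $\gamma'\neq\mu'$. Also $P_i\#\gamma'=P_i\#\mu'$ for all $i$. The measures
\[
\mu+s(\gamma'-\mu'),\qquad0\leq s\leq\min_\cube g,
\]
are thus distinct elements of $\mathcal S$.

Finally, Theorem \ref{thm:unique} rules out $\dimp\mu<\kappa$, so $\dimp\mu=\kappa$.
\end{proof}

\section{Consequences for Empirical Sliced Wasserstein Losses}

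Let $d\geq2$ and $r>d$, and let $P_i$ be the projection onto the line spanned by $\theta_i$, where $\theta_1,\dots,\theta_r$ are independent and uniform on the unit sphere. For measures with finite second moments, the empirical Sliced Wasserstein distance is given by
\[
\SW(\gamma,\mu)^2=\frac1r\sum_{i=1}^r\W_2(P_i\#\gamma,P_i\#\mu)^2 .
\]
It is shown in \cite{TFD} that a finitely supported target is almost surely the only zero of this loss. That paper leaves aside the question of what can be inferred from a small nonzero value. Here all the ranks equal one, and $(m-d)/(m-1)$ increases with $m$, so that $\kappa=(r-d)/(r-1)$.

\begin{theorem}\label{thm:SW}
In this setting, let $\eta\in(0,1)$.
\begin{itemize}
\item If $\mu$ has a finite second moment and $\dimp\mu<\frac{r-d}{r-1}$, then almost surely $\mu$ is the only zero of $\SW(\cdot,\mu)$. For some $\mu\in\mathcal P(\cube)$ with $\dimp\mu=\frac{r-d}{r-1}$, there are almost surely infinitely many zeros.
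\item If $\mu\in\mathcal P(\cube)$ is supported on at most $n$ points, then with probability at least $1-\eta$, every $\gamma\in\mathcal P(\cube)$ satisfies
\[
\SW(\gamma,\mu)\leq c_\eta\,n^{-\frac{r-1}{r-d}}\quad\Longrightarrow\quad\W_2(\gamma,\mu)\leq\eta .
\]
\item If $\mu$ is the grid measure of Theorem \ref{thm:grid} and $n$ is large enough, then with probability at least $1-\eta$, some $\gamma\in\mathcal P(\cube)$ satisfies
\[
\SW(\gamma,\mu)\leq C_\eta\,n^{-\frac{r-1}{r-d}}\quad\text{ and }\quad\W_2(\gamma,\mu)\geq c_0/2,
\]
where $c_0$ depends only on $d$ and $r$.
\end{itemize}
\end{theorem}

\begin{proof}
The zeros of $\SW(\cdot,\mu)$ are the elements of $\mathcal S$ with a finite second moment. The first assertion thus follows from Theorems \ref{thm:unique} and \ref{thm:critical}, the solutions built in the latter being supported in $\cube$.

For the second, note that $\W_1(P_i\#\gamma,P_i\#\mu)\leq\sqrt r\,\SW(\gamma,\mu)$. Apply Theorem \ref{thm:stable} with $\eta'=\eta^2/(2d)$ in place of $\eta$ and with $\eps=\sqrt r\,c_\eta n^{-1/\kappa}$. If $c_\eta$ is small enough, we obtain $\T_{\eta'}(\gamma,\mu)\leq\eta/2$, and \eqref{trim} gives $\W_2(\gamma,\mu)\leq\eta$.

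The third assertion follows from Theorem \ref{thm:grid}, since $\W_2\geq\W_1$.
\end{proof}

\section{Conclusion: Discussion on the Number of Slices}

For a discrete target, $d+1$ fixed random directions make the global minimizer of the loss unique. Theorem \ref{thm:SW} shows what further directions bring. With $r=d+1$, the loss may have to be driven down to order $n^{-d}$ before it guarantees closeness to an $n$-point target. With $r=2d-1$, the order $n^{-2}$ suffices, and the exponent tends to one as $r$ grows. For a population law of packing dimension $t<1$, the minimizer is guaranteed to be unique as soon as $r>(d-t)/(1-t)$, and no smaller number of directions works for all laws of packing dimension at most $t$.

These statements concern worst cases, with $d$ and $r$ fixed, and we have not tracked the dependence of the constants on these parameters. Two questions remain open. The competitor in Theorem \ref{thm:grid} is an unrestricted probability measure, and the amplification of noise could be smaller if it were also required to have $n$ atoms. The measure of Theorem \ref{thm:critical} is carried by countably many compact sets of box dimension at most $\kappa$, and we do not know whether an example can be carried by a single one.

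\end{document}
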